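\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{extension}{Extension}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}

\title{Unsupervised Risk Estimation Using Only Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Steinhardt and Liang that three
conditionally independent views suffice to estimate a model's
class-conditional risks from unlabeled data. The assumptions and the stated
sample and time bounds are unchanged. The usual proofs separate the
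eigenvalues of a moment matrix and then track how noise moves its
eigenvectors. We need neither step, because the unknown parameters are
slopes of the sorted eigenvalues, and finite differences with the fixed
step $1/k^2$ recover them, where $k$ is the number of classes. The analysis
uses Gershgorin's theorem and the inequalities of Chebyshev and Hoeffding,
and no result on tensor decomposition.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

How much machinery does it take to evaluate a classifier without labels?
\citet{steinhardt2016} showed that the task is feasible when the input
consists of three views that are independent given the label and the loss
is additive over them. Their main theorem recovers the $k$ class
probabilities and three $k\times k$ matrices $M_1,M_2,M_3$ of conditional
risks, up to a renaming of the classes. Its proof leaves the hard step,
solving a system of noisy cubic equations, to the perturbation analysis of
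\citet{anandkumar2012}. In this paper we prove the whole theorem, including
that step, by an elementary argument.

The idea is as follows. For each $u\in\bR^k$, the moments of the data
determine a matrix whose eigenvalues are
$\langle u,c_1\rangle,\dots,\langle u,c_k\rangle$, where the $c_j$ are the
columns of $M_3$. Sort these eigenvalues, add $t$ to the $i$th coordinate
of $u$, and sort again. If no two eigenvalues have crossed, the difference
of the two lists is $t$ times the $i$th row of $M_3$, in an order that is
the same for every $i$. Once $M_3$ is known, the other parameters solve
linear equations.

Why is no eigenvalue gap needed? Sorted eigenvalues are stable under noise
even when they coincide, provided that the noiseless matrix has a
well-conditioned eigenbasis. Crossings are unlikely for a random $u$,
because the distance between two eigenvalues and their relative speed both
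scale with $\|c_j-c_l\|_\infty$. The step $t=1/k^2$ therefore works for
every $M_3$. Finally, we can detect a harmful choice of $u$, since its
forward and backward differences disagree.

Section~\ref{sec:framework} states the theorem, the algorithm and the two
lemmas behind it. Section~\ref{sec:extensions} records two by-products, and
Section~\ref{sec:discussion} lists the steps that have been eliminated.
Sections~\ref{sec:main-proof}--\ref{sec:slopes-proof} contain the complete
proofs.

\paragraph{Related Work.}
The matrix that we use is the observable operator of \citet{chang1996},
\citet{mossel2006} and \citet{anandkumar2012}. The last of these
diagonalize its estimate at a random $u$ and apply the resulting eigenbasis
in other directions. This requires an eigenvalue gap, an eigenvector
perturbation bound, and control of the inverse of the computed basis. They
also suggest redrawing $u$ to raise the success probability, as we do. The
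simplest earlier route that we know is the stability analysis of Jennrich's
algorithm \citep{leurgans1993,goyal2014,bhaskara2014,moitra2018}. It too
needs a gap and an eigenvector bound, and it must pair the vectors of two
eigenbases; the scales of the factors then remain to be fixed. The tensor
power method \citep{anandkumar2014} requires an analysis of whitening,
iteration and deflation. Gap-free bounds for a random combination of nearly
commuting matrices are due to \citet{he2024} in the symmetric case and, to
first order in the noise, to \citet{he2025} in the nonsymmetric case. Both
work with eigenvectors, but our scale-free use of anti-concentration is the
same as theirs.

Recovering a mixture from projections onto nearby directions is an idea of
\citet{kalai2010} and \citet{moitra2010}; see also \citet{rabani2014}. The
version closest to ours is that of \citet{wu2020}, who estimate one
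coordinate at a time from perturbations of a random direction, assuming
separated components. \citet{fan2023} avoid separation by using
two-dimensional projections. Our test for $u$ brackets a subgradient
between two finite differences, as in \citet[Lemma~10]{apeldoorn2020}, who
build on \citet{lee2018}. Lemma~\ref{lem:spectrum} is a classical kind of
eigenvalue matching bound \citep[see][]{stewart1990}, and the median of
means goes back to \citet{nemirovsky1983}. Our contribution is
Lemma~\ref{lem:slopes}, which combines nearby projections with the
bracketing test, and the observation that it can replace all eigenvector
analysis in this problem.

\section{Framework and Estimation Algorithm}
\label{sec:framework}

A pair $(x,y)$ with $y\in\{1,\dots,k\}$ is drawn from an unknown
distribution $p^*$, and we see $m$ independent copies of $x$ alone. A model
$\theta$ and a loss $L$ are fixed. The structural hypothesis is that of
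\citet{steinhardt2016}.

\begin{assumption}[3-view]
\label{ass:views}
The input is $x=(x_1,x_2,x_3)$, its three parts are independent given $y$,
and $L(\theta;x,y)=A(\theta;x)-\sum_{v=1}^3 f_v(\theta;x_v,y)$ for known
functions $A$ and $f_v$.
\end{assumption}

Let $h_v=(f_v(\theta;x_v,i))_{i=1}^k$, a vector that can be computed
without the label. The \emph{conditional risk matrix} $M_v$ has $j$th
column $\bE[h_v\mid y=j]$, and $\pi_j=p^*(y=j)$. These are the quantities
of interest, since the risk equals
$\bE[A(\theta;x)]-\sum_{j,v}\pi_j(M_v)_{jj}$. Write $\|\cdot\|$ for the
Euclidean or spectral norm and $\sigma_k$ for the least singular value, and
put
\[
\pi_{\min}=\min_j\pi_j,\qquad
\tau=\bE\Big[\sum_{v=1}^3\|h_v\|^2\Big],\qquad
\lambda=\min_v\sigma_k(M_v).
\]

\begin{theorem}[\citealp{steinhardt2016}, Theorem 1]
\label{thm:main}
Let Assumption~\ref{ass:views} hold and let $\epsilon,\delta\in(0,1)$. From
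\[
m=\poly\big(k,\pi_{\min}^{-1},\lambda^{-1},\tau\big)\cdot
\frac{\log(2/\delta)}{\epsilon^2}
\]
unlabeled samples, and in time $m\cdot\poly(k)$, one can compute
$\hat M_1,\hat M_2,\hat M_3,\hat\pi$ with the following property. With
probability at least $1-\delta$, after a single permutation of the classes,
$\|\hat M_v-M_v\|_F\le\epsilon$ for all $v$ and
$\|\hat\pi-\pi\|_\infty\le\epsilon$.
\end{theorem}

Time is counted in arithmetic operations, comparisons, random draws and
evaluations of the $f_v$. The losses need only have finite second moments.
Our algorithm is not told $\epsilon$, $\pi_{\min}$, $\lambda$ or $\tau$.

\paragraph{Proof of Theorem~\ref{thm:main}.}
We set out the three steps here and track their errors in
Section~\ref{sec:main-proof}. Conditioning on $y$ gives, for $v<v'$ and
$u\in\bR^k$,
\begin{equation}
\label{eq:moments}
\begin{aligned}
\mu&:=\bE[h_3]=M_3\pi,\\
P_{vv'}&:=\bE[h_vh_{v'}^\top]=M_v\diag(\pi)M_{v'}^\top,\\
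T(u)&:=\bE[\langle u,h_3\rangle\,h_1h_2^\top]
=M_1\diag(M_3^\top u)\diag(\pi)M_2^\top.
\end{aligned}
\end{equation}
Hence
\begin{equation}
\label{eq:operator}
X(u):=T(u)P_{12}^{-1}=M_1\diag(M_3^\top u)M_1^{-1}.
\end{equation}
For a $k\times k$ matrix $X$ and $1\le r\le k$, let $S_r(X)$ be the sum of
the $r$ largest real parts of its eigenvalues, counted with algebraic
multiplicity. By \eqref{eq:operator}, $S_r(X(u))$ is the sum of the $r$
largest entries of $M_3^\top u$. The first step is to show that this sum
tolerates noise (Section~\ref{sec:spectrum-proof}).

\begin{lemma}
\label{lem:spectrum}
Let $X=V\diag(s)V^{-1}$ with $s\in\bR^k$. For every $k\times k$ matrix
$\hat X$ and every $r$,
\[
|S_r(\hat X)-S_r(X)|\le 2k^3\,\|V\|\,\|V^{-1}\|\,\|\hat X-X\|.
\]
\end{lemma}

The second step recovers a matrix from such sums. Given functions
$\hat F_1,\dots,\hat F_k$ on $[-2,2]^k$, set $t=1/k^2$ and define their
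forward and backward slopes, and the disagreement between them, by
\begin{equation}
\label{eq:slopes}
D^\pm_{ir}(u)=\frac{\hat F_r(u\pm te_i)-\hat F_r(u)}{\pm t},
\qquad
W(u)=\max_{i,r}\big(D^+_{ir}(u)-D^-_{ir}(u)\big).
\end{equation}
We also put $D^+_{i0}=0$. The next lemma is proved in
Section~\ref{sec:slopes-proof}.

\begin{lemma}
\label{lem:slopes}
Let $C\in\bR^{k\times k}$ be arbitrary, let $F_r(u)$ be the sum of the $r$
largest entries of $C^\top u$, and suppose that $|\hat F_r-F_r|\le\beta$ on
$[-2,2]^k$ for all $r$. Among $N$ independent uniform points of $[-1,1]^k$,
let $u$ minimize $W$, and set $\hat C_{ir}=D^+_{ir}(u)-D^+_{i,r-1}(u)$.
With probability at least $1-2^{-N}$, there is a permutation $\sigma$ with
$|\hat C_{ir}-C_{i,\sigma(r)}|\le 8k^2\beta$ for all $i,r$.
\end{lemma}

Together the lemmas give an estimate of $M_3$. In the third step we solve
the equation for $\mu$ in \eqref{eq:moments} to get $\pi$, and then those
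for $P_{13}$ and $P_{23}$ to get $M_1$ and $M_2$. These equations are
linear, and their solutions inherit the column order of $M_3$.
Algorithm~\ref{alg:main} collects the steps.

\begin{algorithm}[ht]
\caption{Estimating $M_1,M_2,M_3$ and $\pi$ from eigenvalues.}
\label{alg:main}
\begin{algorithmic}[1]
\State Form $N=\lceil 8\ln(10k^3/\delta)\rceil$ disjoint groups of
$b=\lfloor m/N\rfloor$ samples. Estimate each entry of $\mu$, $P_{vv'}$ and
$T(e_i)$ by the median of its $N$ group averages.
\State Define $\hat X(u)=\sum_i u_i\hat T(e_i)\hat P_{12}^{-1}$ and
$\hat F_r(u)=S_r(\hat X(u))$.
\State Draw $N$ uniform points of $[-1,1]^k$ and keep the point $u$ with
the least $W(u)$.
\State Set $(\hat M_3)_{ir}=D^+_{ir}(u)-D^+_{i,r-1}(u)$.
\State Set $\hat\pi=\hat M_3^{-1}\hat\mu$ and
$\hat M_v=\hat P_{v3}\big(\diag(\hat\pi)\hat M_3^\top\big)^{-1}$ for
$v=1,2$.
\Statex (If an inverse does not exist, the outputs that depend on it are
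set to zero.)
\end{algorithmic}
\end{algorithm}

\section{Extensions}
\label{sec:extensions}

The proof gives two further facts at no extra cost.

\begin{extension}[Degenerate Third View]
The bound on $\hat M_3$ in Section~\ref{sec:main-proof} never uses
$\sigma_k(M_3)$. It therefore holds with $\lambda$ replaced by
$\min\{\sigma_k(M_1),\sigma_k(M_2)\}$. Two informative views are enough to
estimate the conditional risks of a third, even if $M_3$ has zero or
repeated columns. In the latter case $X(u)$ has a repeated eigenvalue for
every $u$.
\end{extension}

\begin{extension}[Other Statistics of a View]
For learning, \citet{steinhardt2016} also need the conditional means of
gradients. Let $g$ be any square-integrable vector function of $x_v$, and
let $G$ have columns $\bE[g\mid y=j]$. For $v'\ne v$ we have
$G\diag(\pi)M_{v'}^\top=\bE[g\,h_{v'}^\top]$. Thus $G$ is given by one more
linear equation, with the classes in the order already chosen, and no
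larger eigenvalue problem arises.
\end{extension}

\section{Discussion}
\label{sec:discussion}

We have proved Theorem~\ref{thm:main} by reading the parameters from the
slopes of sorted eigenvalues. Several steps of the earlier proofs have no
counterpart here. We do not bound an eigenvalue gap, show that an empirical
matrix is diagonalizable or has real spectrum, or perturb an eigenvector.
There are no signs or scales to determine and no columns to align across
views. Nor do we compare independent runs up to permutation in order to
reach confidence $1-\delta$. Like \citet{steinhardt2016}, we have not
optimized the polynomial in the sample bound, and we leave one question
about it.

\textbf{Open question.}
Lemma~\ref{lem:slopes} magnifies the noise by a factor of order $k^2$. What
is the least factor achievable in polynomial time?

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main-proof}

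\paragraph{Preliminaries.}
Let $K=\max\{2,k,\pi_{\min}^{-1},\lambda^{-1},\tau\}$, which we may assume
is finite. Write $a\lesssim a'$ if $a\le K^qa'$ for an absolute constant
$q$. Put $\eta=b^{-1/2}$, where $b$ is the group size, and assume that
$\eta\le K^{-q_0}$ for a sufficiently large absolute constant $q_0$. None
of the exponents hidden in $\lesssim$ will depend on $q_0$. We have
\begin{equation}
\label{eq:second}
\bE[\|h_v\|^2\mid y=j]\le\tau/\pi_{\min}\le K^2,
\end{equation}
so the columns of $M_v$ have norm at most $K$. Thus $M_v$, $\diag(\pi)$ and
their inverses all have norm $\lesssim1$.

We will use the stability of linear equations in the following form:
\begin{equation}
\label{eq:solve}
ZQ=Y,\quad \|Z\|,\|Q^{-1}\|\lesssim1,\quad
\|\hat Q-Q\|,\|\hat Y-Y\|\lesssim\eta
\quad\Longrightarrow\quad
\|\hat Y\hat Q^{-1}-Z\|\lesssim\eta.
\end{equation}
Indeed, $\sigma_k(\hat Q)\ge\sigma_k(Q)-\|\hat Q-Q\|\ge\sigma_k(Q)/2$ for
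$q_0$ large, and
$\hat Y\hat Q^{-1}-Z=\big(\hat Y-Y-Z(\hat Q-Q)\big)\hat Q^{-1}$. We apply
\eqref{eq:solve} to only three matrices $Q$, so one $q_0$ serves
throughout.

\paragraph{Estimating the moments.}
Line 1 of the algorithm estimates $k+3k^2+k^3\le5k^3$ numbers. Each is the
mean of a product of coordinates from distinct views. By conditional
independence and \eqref{eq:second}, such a product has second moment at
most $K^6$. By Chebyshev's inequality, a group average errs by more than
$2K^3\eta$ with probability at most $1/4$. The median errs by this much
only if at least half of the groups do, which by Hoeffding's inequality has
probability at most $e^{-N/8}\le\delta/(10k^3)$. So with probability at
least $1-\delta/2$, all the estimates have error $\lesssim\eta$. Fix a
sample for which this holds.

\paragraph{Estimating $M_3$.}
By \eqref{eq:moments} and \eqref{eq:operator}, $\|P_{12}^{-1}\|\lesssim1$
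and $\|X(u)\|\lesssim1$ on $[-2,2]^k$. Applying \eqref{eq:solve} to
$X(u)P_{12}=\sum_iu_iT(e_i)$ gives $\|\hat X(u)-X(u)\|\lesssim\eta$ for all
such $u$ at once. By Lemma~\ref{lem:spectrum} with $V=M_1$, the hypothesis
of Lemma~\ref{lem:slopes} holds with $C=M_3$ and $\beta\lesssim\eta$.
Except with probability $2^{-N}\le\delta/2$, we conclude that
$\|\hat M_3-M_3\|\lesssim\eta$ after a permutation of the classes. Apply
the same permutation to $M_1$, $M_2$ and $\pi$; this preserves
\eqref{eq:moments}.

\paragraph{Estimating $\pi$, $M_1$ and $M_2$.}
Applying \eqref{eq:solve} to $\pi^\top M_3^\top=\mu^\top$ gives
$\|\hat\pi-\pi\|\lesssim\eta$. Next let $Q=\diag(\pi)M_3^\top$ and
$\hat Q=\diag(\hat\pi)\hat M_3^\top$. Then
\[
\|\hat Q-Q\|\le\|\hat\pi-\pi\|\,\|\hat M_3\|+\|\hat M_3-M_3\|\lesssim\eta,
\]
and applying \eqref{eq:solve} to $M_vQ=P_{v3}$ gives
$\|\hat M_v-M_v\|\lesssim\eta$ for $v=1,2$.

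Since $\|\cdot\|_F\le\sqrt k\,\|\cdot\|$, all the errors in the theorem are
at most $K^{q_1}\eta$ for an absolute constant $q_1$, which we may take to
be at least $q_0$. Hence $m=N\lceil K^{2q_1}/\epsilon^2\rceil$ samples
suffice. This has the required form because $N\lesssim\log(2/\delta)$.

\paragraph{Running time.}
The moments cost $O(mk^3)$ operations. The rest consists of $N(2k+1)$
eigenvalue computations and $N\poly(k)$ other operations. The eigenvalues
need not be exact. Those of any $k\times k$ matrix $X$ can be found, with
multiplicity, to within $2^{-p}\|X\|$ in at most $p\cdot\poly(k)$
arithmetic operations \citep{pan1999}. Taking $p=\lceil\log_2(2b)\rceil$
adds at most $k2^{-p}\|\hat X(u)\|\lesssim\eta$ to $\beta$, which leaves
the analysis unchanged. As $Np=O(m)$, the total time is $m\cdot\poly(k)$.
\qed

\section{Proof of Lemma~\ref{lem:spectrum}}
\label{sec:spectrum-proof}

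Gershgorin's theorem \citep[Theorem~6.1.1]{horn2013} states that the
eigenvalues of a matrix $B$ lie in the union of the discs
$\{z:|z-B_{jj}|\le\sum_{l\ne j}|B_{jl}|\}$, and that a union of $n$ of
these discs that is disjoint from the others contains exactly $n$
eigenvalues, counted with algebraic multiplicity.

Put $\Delta=V^{-1}(\hat X-X)V$ and $\rho=k\|\Delta\|$. Then $\hat X$ is
similar to $\diag(s)+\Delta$, whose $j$th disc has its real parts in
$I_j=[s_j-\rho,s_j+\rho]$. Consider a connected component of
$\bigcup_jI_j$ made of $n$ of these intervals. It contains exactly $n$
entries of $s$ and, by Gershgorin's theorem, the real parts of exactly $n$
eigenvalues of $\hat X$. The components are disjoint intervals, so for each
$j$ the $j$th largest real part and the $j$th largest entry of $s$ lie in
the same component. They therefore differ by at most $2k\rho$. Summing over
$j\le r$ gives
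\[
|S_r(\hat X)-S_r(X)|\le2k^2\rho
\le2k^3\,\|V\|\,\|V^{-1}\|\,\|\hat X-X\|,
\]
as required. \qed

\section{Proof of Lemma~\ref{lem:slopes}}
\label{sec:slopes-proof}

Let $c_1,\dots,c_k$ be the columns of $C$, and put $\alpha=2\beta/t$. Say
that a permutation $\sigma$ \emph{sorts} $u$ if
$\langle u,c_{\sigma(1)}\rangle\ge\dots\ge\langle u,c_{\sigma(k)}\rangle$.
Given $u\in[-1,1]^k$, choose such a $\sigma$ and let
$g_r=c_{\sigma(1)}+\dots+c_{\sigma(r)}$, with $g_0=0$. Then
\begin{equation}
\label{eq:support}
F_r(u')\ge\langle u',g_r\rangle\quad\text{for all $u'$, with equality if
$\sigma$ sorts $u'$.}
\end{equation}

\paragraph{Any $u$ with $W(u)\le2\alpha$ gives an accurate answer.}
Using \eqref{eq:support} at $u$ and at $u\pm te_i$, we get
\[
D^-_{ir}(u)-\alpha\le(g_r)_i\le D^+_{ir}(u)+\alpha.
\]
If $W(u)\le2\alpha$, it follows that
$D^+_{ir}(u)-(g_r)_i\in[-\alpha,3\alpha]$. This is also true for $r=0$.
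Subtracting consecutive values of $r$ gives
$|\hat C_{ir}-C_{i,\sigma(r)}|\le4\alpha=8k^2\beta$.

\paragraph{A uniform $u$ has $W(u)\le2\alpha$ with probability at least $1/2$.}
Let $z=c_j-c_l$ be nonzero, and choose $i$ with $|z_i|=\|z\|_\infty$. Given
the other coordinates of $u$, the event
$|\langle u,z\rangle|\le t\|z\|_\infty$ confines $u_i$ to an interval of
length $2t$, so it has probability at most $t$. With probability at least
$1-\binom k2t\ge1/2$, this event occurs for no pair of unequal columns. In
that case, changing one coordinate of $u$ by $\pm t$ changes the sign of no
$\langle u,c_j-c_l\rangle$, and equal columns remain tied. So $\sigma$
sorts all the points $u\pm te_i$, and \eqref{eq:support} is an equality at
each of them. Both $D^+_{ir}(u)$ and $D^-_{ir}(u)$ are then within $\alpha$
of $(g_r)_i$ for all $i,r$, and $W(u)\le2\alpha$.

\medskip
With probability at least $1-2^{-N}$, one of the $N$ points has
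$W\le2\alpha$, and then so does the minimizer. \qed

\end{document}
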